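\documentclass[10pt,reqno]{amsart}
\usepackage[a4paper,top=3cm,bottom=3cm,left=2.5cm,right=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\def\R{\mathbb R}
\def\C{\mathbb C}
\def\E{\mathbb E}
\def\K{\mathbb K}
\def\eps{\varepsilon}
\def\cA{\mathcal A}
\def\cB{\mathcal B}
\def\cC{\mathcal C}
\def\cM{\mathcal M}
\def\Re{\operatorname{Re}}
\def\Im{\operatorname{Im}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\begin{document}

\title[Averaged turnpike without stabilizability or detectability]{Turnpike phenomenon for subanalytic parameter-dependent systems without stabilizability or detectability}
\author{Claude}
\date{Autonomous unpublished manuscript}

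\begin{abstract}
We study linear-quadratic tracking with averaged observations for bounded parameter-dependent systems. Hern\'andez, Lazar and Zamorano proved an exponential turnpike theorem under coercive forms of stabilizability and detectability. We replace both hypotheses by a weaker condition on the averaged transfer function. It holds for every subanalytic system whose unstable eigenvalues take finitely many values, however the spectrum meets the imaginary axis. Under this condition, and for zero initial and terminal data, the optimal control and the averaged observation satisfy a pointwise turnpike estimate. The turnpike is a vanishing-damping limit and can differ from the stationary optimum. The rate has the form $t^{-q}(\log t)^k$ with $0\le q\le1$, is never worse than $1/\log t$, and is optimal when $q<1$. We characterize the nonzero data for which the turnpike persists. The eigenvalue condition is necessary for the conclusion to hold with all subanalytic control and observation matrices, and subanalyticity cannot be replaced by smoothness. For stabilizable and detectable systems the exponential estimate is recovered.
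\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Main results}
Fix a probability space $(\Omega,\mathcal F,\mu)$ and bounded measurable matrices $A,C:\Omega\to\R^{n\times n}$ and $B:\Omega\to\R^{n\times m}$. Put $H=L^2(\Omega;\R^n)$. We study the problem
\begin{equation}\label{eq:cost}
\min_{u\in L^2(0,T;\R^m)}\ \frac12\int_0^T\Big(|u(t)|^2+|\E[Cx(t)]-z|^2\Big)dt+(x(T),\varphi_T)_H,
\end{equation}
where
\begin{equation}\label{eq:state}
x_t(t,\omega)+A(\omega)x(t,\omega)=B(\omega)u(t),\qquad x(0,\omega)=x_0(\omega).
\end{equation}
The target $z\in\R^n$ and the data $x_0,\varphi_T\in H$ do not depend on $T$. We say that the problem is \emph{at rest} if $x_0=\varphi_T=0$. We use the operators $\cA x=A(\cdot)x(\cdot)$, $\cB u=B(\cdot)u$ and $\cC x=\E[Cx]$. The optimal control, state and adjoint state are $u^T,x^T,\varphi^T$, and
\[
y^T=\cC x^T,\qquad w^T=(u^T,y^T),\qquad v=(0,z)\in\R^{m+n}.
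\]
The associated stationary problem is
\begin{equation}\label{eq:static}
\min\big\{|u|^2+|\cC x-z|^2:\ (u,x)\in\R^m\times H,\ \cA x=\cB u\big\}.
\end{equation}

The main theorem of \cite{HLZ} gives exponential closeness of $(u^T,x^T,\varphi^T)$ to the solution of \eqref{eq:static} and its multiplier. It assumes that $\cA+F_C\cC$ and $\cA+\cB F_B$ are coercive for suitable bounded feedbacks $F_C,F_B$ (see Section \ref{sec:6} on the form of these hypotheses). Such feedbacks have finite rank and cannot move essential spectrum. Thus even the stable family $A(\omega)=\omega$, $\omega\in(0,1)$, is excluded, and so is any continuum of undamped oscillators. Our aim is to treat such systems.

\begin{definition}
A \emph{profile} is a nonincreasing function $\rho:[0,\infty)\to[0,\infty)$ that tends to $0$. The problem has the \emph{turnpike property at $w^*\in\R^{m+n}$ with profile $\rho$} if
\begin{equation}\label{eq:tp}
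|w^T(t)-w^*|\le\rho(t)+\rho(T-t)\qquad\text{for all }T>0,\ t\in[0,T].
\end{equation}
A positive profile is \emph{slow} if $(1+t)\rho(t)$ is nondecreasing.
\end{definition}

Averaging \eqref{eq:tp} in time gives the integral turnpike property for $w^T$. Our hypothesis concerns the averaged transfer function
\[
G(s)=\E\big[C(s+A)^{-1}B\big],\qquad |s|>\|\cA\|.
\]
Throughout, \emph{subanalytic} means globally subanalytic. Semialgebraic functions and analytic functions on closed cubes are examples. A function is \emph{constructible} if it is a finite sum of finite products of subanalytic functions and logarithms of positive subanalytic functions \cite{CM}. Let $\C_+=\{\Re s>0\}$.

\begin{assumption}\label{A}
$G$ continues meromorphically to $\C_+$ with finitely many poles. Off these poles, the real and imaginary parts of its entries are constructible functions on $\C_+\subset\R^2$.
\end{assumption}

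Theorems \ref{th:sub} and \ref{th:exp} verify this assumption in terms of $A,B,C$. For small $\eps>0$ let
\begin{equation}\label{eq:damped}
w_\eps=(u_\eps,y_\eps)\quad\text{minimize}\quad|u|^2+|y-z|^2\quad\text{subject to}\quad y=G(\eps)u .
\end{equation}
In Theorems \ref{th:sub} and \ref{th:exp}(b), this is problem \eqref{eq:static} with $A$ replaced by the damped matrix $A+\eps$.

\begin{definition}
A \emph{trajectory from $x_0$} is a pair $(u,\cC x)$ on $[0,\infty)$, where $u\in L^2_{\rm loc}$ and $x$ solves \eqref{eq:state}. A \emph{dual trajectory from $\varphi_T$} is a pair $(-\cB^*\psi,p)$, where $p\in L^2_{\rm loc}$ and
\[
\psi_t+\cA^*\psi=\cC^*p,\qquad\psi(0)=\varphi_T .
\]
The data are \emph{$\rho$-admissible} if some trajectory from $x_0$ and some dual trajectory from $\varphi_T$ are bounded by a constant multiple of $\rho$.
\end{definition}

Below, $K$ denotes constants that are independent of $t$, $T$ and $\eps$, and $\asymp$ means that a ratio lies between two positive constants. Our first result is the following.

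\begin{theorem}\label{th:main}
Let Assumption \ref{A} hold. Then $w_\eps$ converges to some $\bar w=(\bar u,\bar y)$ as $\eps\to0^+$. There are a slow profile $r$, a rational $q\in[0,1]$ and an integer $k$ such that
\begin{equation}\label{eq:r}
r(t)\asymp|w_{1/t}-\bar w|+\frac1t\asymp t^{-q}(\log t)^k\quad\text{for large }t,\qquad r(t)\le\frac K{\log(2+t)} .
\end{equation}
Moreover:
\begin{enumerate}
\item[(i)] At rest, $|w^T(t)-\bar w|\le K\big(r(t)+r(T-t)\big)$ for all $0\le t\le T$.
\item[(ii)] Let $\rho\ge r$ be a slow profile. The turnpike property at $\bar w$ holds with a multiple of $\rho$ as profile if and only if the data are $\rho$-admissible. It holds with some profile if and only if the data are admissible for some profile.
\item[(iii)] If the problem at rest has the turnpike property at $w^*$ with profile $\rho$, then $w^*=\bar w$. If also $q<1$, then $\limsup_{t\to\infty}\rho(t)/r(t)>0$.
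\end{enumerate}
\end{theorem}

The second result shows that, for subanalytic systems, the only obstruction is an unstable eigenvalue that moves with the parameter.

\begin{theorem}\label{th:sub}
Let $\mu$ have a subanalytic density on $\Omega=\R^d$, and let $A$ be bounded and subanalytic. The following are equivalent.
\begin{enumerate}
\item[(a)] There is a finite set $\Lambda\subset\C_+$ that almost surely contains all eigenvalues of $-A(\omega)$ with positive real part.
\item[(b)] Assumption \ref{A} holds for all bounded subanalytic $B,C$.
\item[(c)] For all bounded subanalytic $B,C$ and all $z$, the problem at rest has the turnpike property at some point.
\end{enumerate}
Suppose in particular that $\sup_{t\ge0}\|e^{-t\cA}\|<\infty$ and that no point of $i\R$ is an eigenvalue of $A(\omega)$ with positive probability. Then, for bounded subanalytic $B,C$, the turnpike property at $\bar w$ holds for all $x_0,\varphi_T\in H$. If the data are bounded and subanalytic, it holds with profile $K/\log(2+t)$.
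\end{theorem}

The third result shows that our framework contains the theorem of \cite{HLZ}, on an arbitrary probability space. Estimate \eqref{eq:exp} is not new; see also \cite{TZZ,GSS}.

\begin{theorem}\label{th:exp}
\begin{enumerate}
\item[(a)] Suppose that $G$ continues meromorphically to $\{\Re s>-\delta_0\}$ for some $\delta_0>0$. Then Assumption \ref{A} holds. For data admissible with an exponential profile, the turnpike property at $\bar w$ holds with an exponential profile.
\item[(b)] Suppose that $e^{-t(\cA+\cB F_B)}$ and $e^{-t(\cA+F_C\cC)}$ are exponentially stable for some bounded $F_B:H\to\R^m$ and $F_C:\R^n\to H$. Then (a) applies to all data. Problem \eqref{eq:static} has a unique solution $(u^s,x^s)$, with a multiplier $\varphi^s$, and $\bar w=(u^s,\cC x^s)$. For some $\delta>0$,
\begin{equation}\label{eq:exp}
\|x^T(t)-x^s\|_H+\|\varphi^T(t)-\varphi^s\|_H+|u^T(t)-u^s|\le K\big(e^{-\delta t}+e^{-\delta(T-t)}\big).
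\end{equation}
\end{enumerate}
\end{theorem}

The main features of these results are as follows.
\begin{itemize}
\item Consider any analytic family on a closed cube, with uniform law and no exponentially growing member. At rest it has the turnpike property. No controllability, observability, spectral gap or sign condition on $B,C$ is needed. Jordan blocks on the imaginary axis are allowed.
\item The turnpike need not solve \eqref{eq:static}, and need not come from any steady state. The rate $1/\log t$ is attained, as is $t^{-q}$ for each rational $q\in(0,1)$. See Examples \ref{ex:1} and \ref{ex:2}.
\item With $C^\infty$ coefficients the turnpike property can fail, even when almost every member is exponentially stable (Example \ref{ex:3}).
\item Theorems \ref{th:main} and \ref{th:sub} concern the control and the averaged observation. Under their hypotheses a turnpike estimate for the state in the norm of $H$ is false in general (Section \ref{sec:6}).
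\end{itemize}

\subsection{Existing literature}
Exponential turnpike theorems for linear-quadratic problems were proved in \cite{PZ,TZZ,GSS}, the last two under stabilizability and detectability. Guglielmi and Li \cite{GL} showed that a state-control turnpike, uniform over bounded sets of initial states, forces exponential stabilizability and is located at the stationary optimum. Pighin and Sakamoto \cite{PS} dropped detectability in finite dimension by estimating only the control and the detected state.

Parameter-dependent systems were considered in \cite{HLeZ,HLZ}. Gugat and Lazar \cite{GuL} obtained an integral turnpike result, formulated through Gramians, without stabilizability or detectability. Han and Zuazua \cite{HZ} proved integral estimates for hyperbolic systems under weak observability. The closest pointwise result that we know is that of Zuyev and Tr\'elat \cite{ZT}. They obtain a polynomial rate, in a weakened norm and around the stationary optimum, for a sequence of controlled oscillators with separated frequencies. Their proof uses Riesz bases of eigenvectors, which are not available for continuous spectrum.

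Our proof combines several known tools. Describing the graph of a system by a coprime factorization is classical \cite{V}. Stability of constructible functions under integration is due to Comte, Lion and Rolin \cite{CLR} and to Cluckers and Miller \cite{CM}. Boundary continuity of definable holomorphic functions is known, see \cite[Section 3]{D}, and Lemma \ref{lem:inv} is related to the Fourier integrability result of \cite{CM2}. Lemma \ref{lem:proj} adapts Sj\"ostrand's localization argument \cite{S} and the conjugation by weights of \cite{GSS}. The new step is that subanalyticity alone produces a coprime factorization with kernel $O(1/(t\log^2t))$. This decay is enough to transfer the convergence rate of $w_\eps$ to $w^T$.

\subsection{Organization of the paper}
Section \ref{sec:2} reduces the problem to an orthogonal projection and constructs the factorization. Theorem \ref{th:main} is proved in Section \ref{sec:3}, Theorem \ref{th:exp} in Section \ref{sec:4}, and Theorem \ref{th:sub} in Section \ref{sec:5}, which also contains the examples. Section \ref{sec:6} discusses the hypotheses and some open questions.

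\section{Preliminary results}\label{sec:2}

\subsection{Time-dependent optimal control}
The cost is strictly convex and coercive. Its minimizer is continuous and satisfies
\begin{equation}\label{eq:opt}
u^T=-\cB^*\varphi^T,\qquad-\varphi^T_t+\cA^*\varphi^T=\cC^*(y^T-z),\qquad\varphi^T(T)=\varphi_T .
\end{equation}
Thus, on $[0,T]$, $w^T$ is a trajectory from $x_0$ and $w^T(T-\cdot)-v$ is a dual trajectory from $\varphi_T$. Let $\cM_T\subset L^2(0,T;\R^{m+n})$ be the closed subspace of trajectories from $0$, and let $P_T$ be the orthogonal projection onto it.

\begin{lemma}\label{lem:formula}
Let $w^*+e_+$ be a trajectory from $x_0$, and let $w^*-v+e_-$ be a dual trajectory from $\varphi_T$. Then, on $(0,T)$,
\begin{equation}\label{eq:formula}
w^T-w^*=(I-P_T)e_++P_T\big[e_-(T-\cdot)\big].
\end{equation}
\end{lemma}

\begin{proof}
Put $e=w^T-w^*$. Then $e-e_+\in\cM_T$, and $e(T-\cdot)-e_-$ is a dual trajectory $(-\cB^*\psi,p)$ from $0$. For $(u,\cC x)\in\cM_T$,
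\[
0=\int_0^T\frac d{dt}\big(x(t),\psi(T-t)\big)_H\,dt=\int_0^T\Big(u(t)\cdot\cB^*\psi(T-t)-\cC x(t)\cdot p(T-t)\Big)dt .
\]
Hence $e-e_-(T-\cdot)\perp\cM_T$. These two relations determine $(I-P_T)e$ and $P_Te$.
\end{proof}

Let $\Gamma(s)\subset\C^{m+n}$ be the graph of $G(s)$. For real $\eps$, let $\Pi_\eps$ be the orthogonal projection onto $\Gamma(\eps)$, so that $w_\eps=\Pi_\eps v$. A hat denotes the Laplace transform. The next lemma does not use Assumption \ref{A}.

\begin{lemma}\label{lem:nec}
Suppose that the turnpike property holds at $w^*$ with profile $\rho$.
\begin{enumerate}
\item[(a)] There are a trajectory $w^+$ from $x_0$ and a dual trajectory $w^-$ from $\varphi_T$ with $|w^+-w^*|\le\rho$ and $|w^--(w^*-v)|\le\rho$ almost everywhere.
\item[(b)] If the problem is at rest and $G$ continues meromorphically to $\C_+$, then
\[
|w_\eps-w^*|\le2\eps\int_0^\infty e^{-\eps t}\rho(t)\,dt
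\]
whenever $\eps>0$ is not a pole. In particular $w_\eps\to w^*$.
\item[(c)] Suppose that the problem is at rest, that $z_1\ne0$, and that all entries of $G$ other than $g=G_{11}$ vanish. Then $g$ continues meromorphically to $\C_+$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Extend $w^T$ and $w^T(T-\cdot)-v$ by zero, and take weak-$*$ limits in $L^\infty(0,\infty)$ along a sequence $T\to\infty$. The linear relations defining trajectories pass to the limit on bounded intervals, and so do the bounds \eqref{eq:tp}.

(b) The transforms of $w^\pm$ are holomorphic in $\C_+$. For large $\Re s$ they have the form
\begin{equation}\label{eq:lap}
\widehat{w^+}=(\hat u,G\hat u),\qquad\widehat{w^-}=(-G^\top\hat p,\hat p),
\end{equation}
and this persists by continuation. So $\eps\widehat{w^+}(\eps)\in\Gamma(\eps)$ and $\eps\widehat{w^-}(\eps)\in\Gamma(\eps)^\perp$. These vectors lie within $\eps\hat\rho(\eps)$ of $w^*$ and $w^*-v$, respectively. Now use
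\[
w_\eps-w^*=-\Pi_\eps(w^*-v)-(I-\Pi_\eps)w^* .
\]

(c) Suppose that $g$ has no continuation. By \eqref{eq:lap}, both $g\hat u_1$ and $g\hat p_1$ extend holomorphically to $\C_+$, so $u_1=p_1=0$. Write $w^*=(u^*,y^*)$. From $u_1=0$ we get $y_1^*=0$, and from $p_1=0$ we get $y_1^*=z_1$. This is a contradiction.
\end{proof}

\subsection{Stationary optimal control}
We use the following facts.
\begin{enumerate}
\item[(T1)] Let $Y$ be subanalytic and let $f$ be constructible on $Y\times\R^d$, with $f(y,\cdot)$ integrable for every $y$. Then $y\mapsto\int f(y,\omega)\,d\omega$ is constructible \cite[Theorem 1.3]{CM}.
\item[(T2)] Constructible functions are definable in the o-minimal structure $\R_{\rm an,exp}$ \cite{DMM}. In an o-minimal structure, derivatives and limits of definable functions are definable, and definable functions of one variable are piecewise monotone. Discrete sets in a definable family have uniformly bounded cardinality. The union of a definable one-parameter family of sets of dimension $j$ has dimension at most $j+1$. See \cite{vdD}.
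\item[(T3)] The germ at $0^+$ of a subanalytic function of one variable is a convergent Puiseux series, with finitely many negative powers \cite{vdD86}. Hence the germ of a constructible function is a polynomial in $\log\eps$ with such series as coefficients.
\end{enumerate}

Assumption \ref{A} is in force for the rest of this section. The entries of $G$ are meromorphic on the connected set $\C_+\cup\{|s|>\|\cA\|\}\cup\{\infty\}$. Let $\K$ be the field generated by the rational functions, these entries, and all their derivatives. It is closed under differentiation, and its elements are definable on $\C_+$. Put $X=\overline{\C_+}\cup\{\infty\}$ and $\partial X=i\R\cup\{\infty\}$.

\begin{lemma}\label{lem:bdry}
Let $h\in\K\setminus\{0\}$ and $s_0\in i\R$. Then $h(s)$ has a limit in the Riemann sphere as $s\to s_0$ in $\C_+$. There are $a\in\mathbb Q$ and $j\in\mathbb Z$ such that, for $s\in\C_+$ near $s_0$,
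\begin{equation}\label{eq:local}
|h(s)|\asymp|s-s_0|^a\,\big|\log|s-s_0|\big|^j,\qquad|h'(s)|\le K\frac{|h(s)|}{|s-s_0|}.
\end{equation}
\end{lemma}

\begin{proof}
We may assume that $h$ is not constant. Its fibres are discrete, so by (T2) their cardinalities are uniformly bounded. Hence $h^\#=|h'|/(1+|h|^2)$ belongs to $L^2(\C_+)$.

Let $\ell(\tau)$ be the spherical length of the image of the semicircle $\{|s-s_0|=\tau\}\cap\C_+$. By Cauchy--Schwarz, $\int_0^1\ell(\tau)^2\,d\tau/\tau<\infty$, so $\liminf_{\tau\to0}\ell(\tau)=0$. The chordal diameter of this image is a definable function of $\tau$, and therefore tends to $0$. By monotonicity, $h(s_0+\tau)$ has a limit in the sphere. This proves the first assertion.

The germs described in (T3), with complex coefficients, form a ring closed under differentiation. So $h(s_0+\eps)$ is a quotient of two nonzero such germs. Their leading terms give
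\[
h(s_0+\eps)\sim c\,\eps^a|\log\eps|^j\quad(c\ne0),\qquad\frac{\eps h'(s_0+\eps)}{h(s_0+\eps)}\to a .
\]
By the first assertion, the function $(s-s_0)h'/h\in\K$ tends to $a$ as $s\to s_0$ in all of $\C_+$. This gives the second estimate in \eqref{eq:local}. Integrating $h'/h$ along semicircles gives $|h(s)|\asymp|h(s_0+|s-s_0|)|$, and hence the first.
\end{proof}

Let $g\in\K$ be holomorphic in $\C_+$ and vanish at $\infty$. For large $\Re s$ it is the Laplace transform of an entire function $\mathsf g$, and $g''(s)=O(|s|^{-3})$. Invert the transform of $t^2\mathsf g$ and move the contour to $\Re s=1/t$. This gives
\begin{equation}\label{eq:brom}
|\mathsf g(t)|\le t^{-2}\int_\R|g''(1/t+i\xi)|\,d\xi\qquad(t>0).
\end{equation}
We combine this with the elementary bound
\begin{equation}\label{eq:elem}
\int_{|\xi|<1/4}|\eps+i\xi|^{-b}\,\big|\log|\eps+i\xi|\big|^j\,d\xi\le K\eps^{1-b}|\log\eps|^j\qquad(b>1,\ 0<\eps<1/4).
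\end{equation}
Set
\[
\kappa_0(t)=\frac1{(2+t)\log^2(2+t)} .
\]
This function is decreasing and integrable on $[0,\infty)$.

\begin{lemma}\label{lem:inv}
Let $h\in\K$ be bounded on $\C_+$. Then $h=h(\infty)+\hat{\mathsf h}$ with $|\mathsf h|\le K\kappa_0$. For large $t$,
\begin{equation}\label{eq:tail}
\Big|\int_t^\infty\mathsf h(\tau)\,d\tau\Big|\le K\Big(|h(1/t)-h(0)|+\frac1t\Big).
\end{equation}
\end{lemma}

\begin{proof}
We may assume that $h$ is not constant. It is meromorphic at $\infty$ and bounded on $\C_+$, so it is holomorphic at $\infty$.

Fix $s_0\in i\R$. The real and imaginary parts of $h(s_0+\eps)$ are bounded and monotone near $0^+$, so $h'(s_0+\eps)$ is integrable there. The exponents of $h'$ in \eqref{eq:local} therefore satisfy either $a>-1$, or $a=-1$ and $j\le-2$. In both cases \eqref{eq:local} gives
\[
|h''(s)|\le K|s-s_0|^{-2}\big|\log|s-s_0|\big|^{-2}
\]
in a half-disc centred at $s_0$. Finitely many such discs cover any compact part of $i\R$, and $h''=O(|s|^{-3})$ at infinity. By \eqref{eq:elem}, for small $\eps$,
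\begin{equation}\label{eq:h2}
\int_\R|h''(\eps+i\xi)|\,d\xi\le K\eps^{-1}|\log\eps|^{-2}.
\end{equation}
Now \eqref{eq:brom}, applied to $h-h(\infty)$, gives $|\mathsf h|\le K\kappa_0$.

The Laplace transform of $\int_t^\infty\mathsf h$ is $g=(h(0)-h)/s$. Consider the integral of $|g''|$ over the line $\Re s=\eps$. Outside a fixed small disc around $0$ it is $O(1/\eps)$. This follows from \eqref{eq:h2}, Cauchy's estimate for $h'$, and the decay at infinity.

Inside the disc, let $(a,j)$ be the exponents of $h-h(0)$ at $0$. Applying \eqref{eq:local} to $g'$ and $g$ gives $|g''(s)|\le K|h(s)-h(0)|\,|s|^{-3}$. If $a\le1$, then \eqref{eq:elem} bounds the contribution of the disc by $K\eps^{-2}|h(\eps)-h(0)|$. If $a>1$, then $|g''|\le K|s|^{-2}$ and the contribution is $O(1/\eps)$. Thus \eqref{eq:brom} yields \eqref{eq:tail}.
\end{proof}

We now construct the coprime factorization. It is complex, although the system is real.

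\begin{lemma}\label{lem:fact}
The limit $\Pi_0=\lim_{\eps\to0^+}\Pi_\eps$ exists. There is an $(m+n)\times m$ matrix $M$ with entries in $\K$ such that:
\begin{enumerate}
\item[(a)] $M$ is holomorphic in $\C_+$, continuous on $X$, and injective at every point of $X$;
\item[(b)] $M=\binom D{GD}$ for an $m\times m$ matrix $D$ with $D(\infty)=I$;
\item[(c)] for each $w$ in the range of $\Pi_0$ there is $c\in\C^m$ such that $M(0)c=w$ and, for small $\eps$,
\[
|M(\eps)c-w|\le K\big(|(I-\Pi_\eps)w|+\eps\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: $\Gamma$ extends continuously to $X$.}
Let $W=\binom IG$, and let $W_J$ range over its $m\times m$ submatrices. Fix $s_0\in X$. Every quotient of two nonzero minors has a limit in the sphere at $s_0$, by meromorphy or by Lemma \ref{lem:bdry}. So there is $J$ such that all quotients $\det W_{J'}/\det W_J$ have finite limits. By Cramer's rule $WW_J^{-1}$ has a finite limit, and this limit contains an identity block. Hence $\Gamma$ has a limit at each point of $X$ in the Grassmannian of $m$-planes. The extension by these limits is continuous and definable. In particular, $\Pi_0$ exists.

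\emph{Step 2: a chart containing the whole boundary.}
The matrices $F\in\C^{m\times(m+n)}$ that are not injective on a given $m$-plane form a complex hypersurface, of real codimension two. By (T2), the union of these hypersurfaces over the planes $\Gamma(s)$, $s\in\partial X$, has codimension at least one. Choose $F$ outside this union and set
\[
M_0=W(FW)^{-1}=\big(F|_{\Gamma(s)}\big)^{-1}.
\]
The entries of $M_0$ lie in $\K$, and $FM_0=I$. By Step 1, $M_0$ is continuous on a neighbourhood of $\partial X$ in $X$. It therefore has only finitely many poles in $\C_+$.

\emph{Step 3: removing poles and zeros.}
Multiply $M_0$ by a finite scalar Blaschke product that cancels its poles. We obtain a matrix $M=M_0\Theta$ that is holomorphic in $\C_+$ and continuous on $X$. Here $\Theta=FM$ is rational, has no pole in $X$, and is invertible on $\partial X$.

If $M(s_1)c=0$ with $|c|=1$, then $s_1\in\C_+$. In that case replace $M$ by
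\[
M\Big(I-cc^*+\frac{s+\bar s_1}{s-s_1}\,cc^*\Big).
\]
This preserves the properties just listed and lowers the number of zeros of $\det\Theta$ in $\C_+$ by one. After finitely many steps $M$ is injective on $X$. Since $\Gamma(\infty)=\C^m\times\{0\}$, a constant invertible right factor gives $M(\infty)=\binom I0$. This proves (a) and (b).

\emph{Step 4.}
Take $c=\Theta(0)^{-1}Fw$. Then $M(0)c=M_0(0)Fw=w$. Since $M_0(\eps)F$ is the identity on $\Gamma(\eps)$,
\[
M(\eps)c-w=M_0(\eps)\big(\Theta(\eps)-\Theta(0)\big)c+\big(M_0(\eps)F-I\big)(I-\Pi_\eps)w .
\]
The matrix $M_0(\eps)$ is bounded and $\Theta$ is analytic at $0$, so (c) follows.
\end{proof}

\section{Turnpike property with explicit rate}\label{sec:3}
Let Assumption \ref{A} hold. By Lemmas \ref{lem:inv} and \ref{lem:fact}, $M=\binom I0+\hat{\mathsf m}$ with $|\mathsf m|\le K\kappa_0$. We complexify $\cM_T$ and $P_T$, and define
\[
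M_Tf(t)=\binom I0f(t)+\int_0^t\mathsf m(t-\tau)f(\tau)\,d\tau,\qquad f\in L^2(0,T;\C^m).
\]
By Lemma \ref{lem:fact}(b), $M_Tf$ is a trajectory from $0$. Its control component is obtained from $f$ by the identity plus a Volterra operator with bounded kernel, and this map is invertible. So the range of $M_T$ is exactly $\cM_T$.

\begin{lemma}\label{lem:proj}
Suppose that $|\mathsf m|\le K\kappa$, where $\kappa$ is positive, nonincreasing and integrable. There are $\eta_0,K_0>0$, independent of $T$, with the following property. If $\gamma$ is positive and continuous on $[0,T]$, and
\[
\eta(\gamma):=\sup_{t\in[0,T]}\int_0^T\kappa(|t-\tau|)\Big|\frac{\gamma(\tau)}{\gamma(t)}-1\Big|\,d\tau\le\eta_0,
\]
then $|f|\le\gamma$ implies $|P_Tf|\le K_0\gamma$ almost everywhere.
\end{lemma}

\begin{proof}
\emph{Step 1: the bound in $L^2$.}
The maximal minors of $M$ have no common zero on $X$. By the B\'ezout identity in the disc algebra, $\sum_Ja_J\det M_J=1$ for some bounded holomorphic functions $a_J$ on $\C_+$. Let $R_J$ select the rows in $J$. Then $\Xi=\sum_Ja_J\operatorname{adj}(M_J)R_J$ is a bounded holomorphic left inverse of $M$. It acts causally on $L^2(0,\infty)$, so
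\[
\|f\|_{L^2(0,T)}\le\|\Xi\|_\infty\|M_Tf\|_{L^2(0,T)} .
\]
Thus $S_T=M_T^*M_T$ has a uniformly bounded inverse on $L^2(0,T)$, and $P_T=M_TS_T^{-1}M_T^*$.

Since $\kappa$ is nonincreasing, $\int_0^\infty\kappa(\theta)\kappa(\theta+\tau)\,d\theta\le\|\kappa\|_{L^1}\kappa(\tau)$. Hence $S_T-I$ is an integral operator with kernel bounded by $K\kappa(|t-\tau|)$.

\emph{Step 2: the bound in $L^\infty$.}
Let $f\in L^\infty(0,T)$ and $h=S_T^{-1}f$, both extended by zero. For $R\ge1$ and $a\in\R$ put
\[
\nu=\sup_{b\in\R}\|h\|_{L^2(b,b+R)}<\infty,\qquad\chi(t)=(1-|t-a|/R)_+ .
\]
The function $\chi-\chi(\cdot+\theta)$ is bounded by $\min(1,|\theta|/R)$ and is supported in four intervals of length $R$. Minkowski's inequality gives
\[
\|S_T(\chi h)-\chi S_Th\|_{L^2}\le K\nu\,\sigma(R),\qquad\sigma(R):=\int_0^\infty\kappa(\theta)\min(1,\theta/R)\,d\theta .
\]
We have $\chi\ge1/2$ on the interval of length $R$ centred at $a$. Apply Step 1 to $\chi h$ and take the supremum over $a$. We get
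\[
\nu\le K\big(\sqrt R\,\|f\|_\infty+\sigma(R)\nu\big),
\]
with $K$ independent of $R$. Since $\sigma(R)\to0$, we can fix $R$ so that the last term is absorbed. Then $h=f-(S_T-I)h$ yields
\[
\|h\|_\infty\le\|f\|_\infty+K\sqrt R\,\nu\sum_{j\ge0}\kappa(jR)\le K\|f\|_\infty .
\]

\emph{Step 3: weights.}
The operators $M_T$, $M_T^*$ and $S_T$ are uniformly bounded on $L^\infty$. Conjugation by $\gamma$ changes each of them by at most $K\eta(\gamma)$ in operator norm. For small $\eta_0$, Step 2 and a Neumann series bound $\gamma^{-1}S_T^{-1}\gamma$ uniformly. So $\gamma^{-1}P_T\gamma$ is uniformly bounded on $L^\infty$.
\end{proof}

\begin{lemma}\label{lem:slow}
Let $\rho$ be a slow profile. If $|f|\le\rho$ on $(0,T)$, then $|P_Tf|\le K\rho$. The same holds with $\rho(T-\cdot)$ in place of $\rho$.
\end{lemma}

\begin{proof}
Take $\kappa=\kappa_0$ and $\gamma=\rho(\cdot+R)$ with $R\ge1$. Slowness implies that $\gamma$ is continuous, that $\rho/(1+R)\le\gamma\le\rho$, and that
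\[
\Big|\frac{\gamma(\tau)}{\gamma(t)}-1\Big|\le\frac{|t-\tau|}{R+\tau}.
\]
For $\tau\ge t/2$ the right-hand side is at most $\min(1,|t-\tau|/R)$. For $\tau<t/2$ we have $(t-\tau)\kappa_0(t-\tau)\le\log^{-2}(2+t/2)$. Therefore
\[
\eta(\gamma)\le2\sigma(R)+\sup_{t\ge0}\frac{\log(1+t/(2R))}{\log^2(2+t/2)} .
\]
This tends to $0$ as $R\to\infty$, and it does not involve $T$. Fix a large $R$ and apply Lemma \ref{lem:proj}. The quantity $\eta$ is unchanged by the reflection $t\mapsto T-t$, which gives the last assertion.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{th:main}}]
\emph{The rate.}
By Lemma \ref{lem:fact}, $w_\eps\to\bar w:=\Pi_0v$. For real $\eps$ we have $\Pi_\eps=W(W^\top W)^{-1}W^\top$ with $W=\binom IG$. So each component of $w_\eps-\bar w$ is the restriction of an element of $\K$, and it tends to $0$. By Lemma \ref{lem:bdry},
\[
|w_\eps-\bar w|+\eps\asymp\eps^q|\log\eps|^k ,
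\]
where either $q=0$ and $k\le-1$, or $0<q<1$, or $q=1$ and $k\ge0$. In each case $r(t)=(t_0+t)^{-q}\log^k(t_0+t)$ is a slow profile for large $t_0$, and it satisfies \eqref{eq:r}.

\emph{Two comparison trajectories.}
Take $c$ from Lemma \ref{lem:fact}(c) with $w=\bar w$. Then
\[
w^+(t)=\Re\Big[\binom I0c+\int_0^t\mathsf m(\tau)c\,d\tau\Big]=\bar w-\Re\int_t^\infty\mathsf m(\tau)c\,d\tau
\]
is a trajectory from $0$. We have $(I-\Pi_\eps)\bar w=(I-\Pi_\eps)(\bar w-w_\eps)$. So Lemma \ref{lem:fact}(c) and \eqref{eq:tail}, applied to the entries of $Mc$, give $|w^+-\bar w|\le Kr$.

The system $(A^*,C^*,B^*)$ has transfer function $G^\top$, which also satisfies Assumption \ref{A}. The isometry $(p,u)\mapsto(-u,p)$ sends its trajectories to dual trajectories. It also sends the graph of $G(\eps)^\top$ onto $\Gamma(\eps)^\perp$. The vector $\bar w-v$ lies in the range of $I-\Pi_0$, and its distance to $\Gamma(\eps)^\perp$ is
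\[
|\Pi_\eps(\bar w-v)|=|\Pi_\eps(\bar w-w_\eps)|\le|\bar w-w_\eps| .
\]
The same construction therefore gives a dual trajectory $w^-$ from $0$. Altogether,
\begin{equation}\label{eq:pm}
|w^+(t)-\bar w|+|w^-(t)-(\bar w-v)|\le Kr(t).
\end{equation}

\emph{Proof of (i) and (ii).}
Let $\rho\ge r$ be slow and let the data be $\rho$-admissible. Add the trajectories given by admissibility to $w^+$ and $w^-$. This puts us in the situation of Lemma \ref{lem:formula}, with $w^*=\bar w$ and $|e_\pm|\le K\rho$. Formula \eqref{eq:formula} and Lemma \ref{lem:slow} give
\[
|w^T(t)-\bar w|\le K\big(\rho(t)+\rho(T-t)\big),
\]
first almost everywhere and then everywhere by continuity. Zero data are $r$-admissible, so (i) follows.

Conversely, suppose that the turnpike property holds at $\bar w$ with profile $K\rho$. Subtract $w^+$ and $w^-$ from the trajectories of Lemma \ref{lem:nec}(a). By \eqref{eq:pm}, the data are $\rho$-admissible. The last assertion of (ii) follows because any profile $\rho_0$ is bounded by the slow profile
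\[
\rho(t)=r(t)+\sup_{\tau\ge0}\ \rho_0(\tau)\min\Big(1,\frac{1+\tau}{1+t}\Big).
\]

\emph{Proof of (iii).}
Lemma \ref{lem:nec}(b) gives $w^*=\bar w$. Let $q<1$. Then $\eps=o(r(1/\eps))$, so $|w_\eps-\bar w|\asymp r(1/\eps)$. Also $\eps\hat r(\eps)\le Kr(1/\eps)$. If $\rho=o(r)$, it follows that $\eps\hat\rho(\eps)=o(r(1/\eps))$. This contradicts Lemma \ref{lem:nec}(b).
\end{proof}

\section{Exponential turnpike property}\label{sec:4}

\begin{proof}[{\bf Proof of Theorem \ref{th:exp}}]
(a) The function $G$ is meromorphic on a neighbourhood of the compact set $X$ in the Riemann sphere. It has finitely many poles in $X$. Locally it is a quotient of holomorphic functions of $s$ or of $1/s$, so it is subanalytic on $\C_+$ off its poles. Thus Assumption \ref{A} holds.

The matrix $M$ is now meromorphic near $X$ and bounded on $\C_+$, hence holomorphic near $X$. Shifting the inversion contour gives $|\mathsf m(t)|\le Ke^{-\delta_1t}$ for some $\delta_1>0$. The same holds for the factorization of $G^\top$. So \eqref{eq:pm} holds with an exponential profile.

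Take $\kappa(t)=e^{-\delta_1t}$, and let $\gamma(t)$ be $e^{-\delta t}$ or $e^{-\delta(T-t)}$. Then
\[
\eta(\gamma)\le2\int_0^\infty e^{-\delta_1\theta}(e^{\delta\theta}-1)\,d\theta\longrightarrow0\qquad\text{as }\delta\to0 .
\]
For small $\delta$, Lemmas \ref{lem:formula} and \ref{lem:proj} give the turnpike property with profile $Ke^{-\delta t}$.

(b) Put $\cA_B=\cA+\cB F_B$ and $\cA_C=\cA+F_C\cC$. The matrix $D_0(s)=I-F_B(s+\cA_B)^{-1}\cB$ is holomorphic in a half-plane $\{\Re s>-\delta_0\}$ and tends to $I$ at infinity. Wherever it is invertible, so is $s+\cA$, and
\[
(s+\cA)^{-1}\cB=(s+\cA_B)^{-1}\cB D_0(s)^{-1}.
\]
So $G$ has the continuation required in (a). The inputs $u=-F_Bx$ and $p=-F_C^*\psi$ show that all data are admissible with an exponential profile.

For small $\eps$ put $x_\eps=(\eps+\cA)^{-1}\cB u_\eps$ and $\varphi_\eps=(\eps+\cA^*)^{-1}\cC^*(y_\eps-z)$. Then $\cC x_\eps=y_\eps$, and $u_\eps=-\cB^*\varphi_\eps$ by optimality in \eqref{eq:damped}. Hence
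\[
x_\eps=(\eps+\cA_C)^{-1}(\cB u_\eps+F_Cy_\eps),\qquad\varphi_\eps=(\eps+\cA_B^*)^{-1}\big(\cC^*(y_\eps-z)-F_B^*u_\eps\big).
\]
These converge in $H$ to limits $x^s$ and $\varphi^s$ with
\[
\cA x^s=\cB\bar u,\qquad\cC x^s=\bar y,\qquad\cA^*\varphi^s=\cC^*(\bar y-z),\qquad\bar u=-\cB^*\varphi^s .
\]
By convexity, $(\bar u,x^s)$ solves \eqref{eq:static}. The solution is unique because the cost is strictly convex in $(u,\cC x)$ and $\cA_C$ is invertible. Finally,
\begin{align*}
(\partial_t+\cA_C)(x^T-x^s)&=\cB(u^T-\bar u)+F_C(y^T-\bar y),\\
(-\partial_t+\cA_B^*)(\varphi^T-\varphi^s)&=\cC^*(y^T-\bar y)-F_B^*(u^T-\bar u).
\end{align*}
Take $\delta$ smaller than the decay rates of both semigroups. Then (a) and Duhamel's formula give \eqref{eq:exp}.
\end{proof}

\section{Subanalytic systems and examples}\label{sec:5}

\begin{proof}[{\bf Proof of Theorem \ref{th:sub}}]
Let $f_\mu$ be the density of $\mu$. We use analytic cell decomposition and definable choice \cite{DM}. Up to a null set, $\{f_\mu>0\}$ is a finite disjoint union of connected open sets $U$ with the following properties. On each $U$, the density, the matrix $A$, its distinct eigenvalues $\lambda_j$, their spectral projections $E_j$, and a choice of eigenvectors $b_j$ are analytic. The functions $\Re\lambda_j$ and $\Im\lambda_j$ have constant sign, possibly zero. The vector $b_j$ is real when $\lambda_j$ is real.

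\emph{(a) implies (b).}
By Cramer's rule, for $s\in\C_+\setminus\Lambda$ and almost surely,
\[
|(s+A(\omega))^{-1}|\le K(1+|s|)^{n-1}\min\big(\Re s,\operatorname{dist}(s,\Lambda)\big)^{-n}.
\]
So the integral defining $G$ is holomorphic on $\C_+\setminus\Lambda$, with at most poles on $\Lambda$. The integrand $f_\mu\,C(s+A)^{-1}B$, set to zero where $s+A$ is singular, is subanalytic in $(s,\omega)$. Now apply (T1).

\emph{(b) implies (c).}
This is Theorem \ref{th:main}(i).

\emph{(c) implies (a).}
Suppose that (a) fails. Then on some $U$ an eigenvalue $\lambda$ with $\Re\lambda<0$ is not constant. Let $b$ be its eigenvector. If $\lambda$ is not real, then $\Re b$ and $\Im b$ are linearly independent. In either case there is an analytic real row $c$ with $cb=1$, and
\[
c(s+A)^{-1}\Re b=\frac12\Big(\frac1{s+\lambda}+\frac1{s+\bar\lambda}\Big).
\]
Put $\zeta=-\lambda$ and choose a point at which $d\zeta$ has maximal rank. By the constant rank theorem, there are analytic coordinates $\theta\in[0,a]^d$ on a small compact set $Q\subset U$ in which one of the following holds:
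\begin{itemize}
\item $\zeta=\zeta(\theta_1)$ parametrizes an embedded regular arc;
\item $\zeta=\zeta_0+\theta_1+i\theta_2$.
\end{itemize}
Let $\beta$ be the positive analytic function on $Q$ with $\beta\,d\mu=d\theta$. On $Q$, let the first column of $B$ be $\Re b$ and the first row of $C$ be $\beta c$. Set all other entries to zero, and set $B=0$, $C=0$ outside $Q$. These matrices are bounded and subanalytic. The only nonzero entry of $G$ is
\[
g(s)=\tfrac12\Big(h(s)+\overline{h(\bar s)}\Big),\qquad h(s)=\int_{[0,a]^d}\frac{d\theta}{s-\zeta(\theta)} .
\]

Let $S=\zeta(Q)\subset\C_+$. Either $S$ is a real interval and $g=h$, or $S$ is disjoint from its conjugate $\bar S$ and $2g-h$ is holomorphic near $S$. The set $\C_+\setminus(S\cup\bar S)$ is connected, so any meromorphic continuation must equal $g$ there.

If $S$ is an arc, then $h$ has a nonzero jump across it, by the Sokhotski--Plemelj formula. If $S$ is a square, we use $\partial_{\theta_1}\partial_{\theta_2}(s-\zeta)^{-1}=2i(s-\zeta)^{-3}$. It shows that, outside $S$, $h''$ is a rational function with simple poles at the four vertices. The derivative of a meromorphic function has no simple pole. So in both cases $g$ has no meromorphic continuation to $\C_+$. By Lemma \ref{lem:nec}(c), statement (c) fails.

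\emph{Nonzero data.}
Under the additional hypotheses, (a) holds with $\Lambda=\emptyset$. We claim that $(e^{-t\cA}x,\varphi)_H\to0$ for all $x,\varphi\in H$. Since the semigroup is bounded, it suffices to take $x$ compactly supported in one set $U$. We treat each term $e^{-tA}E_jx$ separately.

If $\Re\lambda_j>0$, dominated convergence applies. If $\Re\lambda_j=0$, boundedness gives $e^{-tA}E_j=e^{-t\lambda_j}E_j$ almost everywhere. By hypothesis $\lambda_j$ is not constant, so its gradient is nonzero almost everywhere. The image of the measure $(E_jx\cdot\varphi)\,d\mu$ under $\Im\lambda_j$ is then absolutely continuous, and the Riemann--Lebesgue lemma applies. This proves the claim.

Consequently $\cC e^{-t\cA}x_0$ and $\cB^*e^{-t\cA^*}\varphi_T$ tend to zero. The inputs $u=0$ and $p=0$ show that the data are admissible for some profile, and Theorem \ref{th:main}(ii) applies.

Finally, let $x_0$ be bounded and subanalytic, and let $\mathsf g$ be a component of $\cC e^{-t\cA}x_0$. Its transform $g$ is an entry of a transfer function with $x_0$ in place of $B$. So Lemma \ref{lem:bdry} and \eqref{eq:brom} apply to it. Since $\mathsf g\to0$, we have $\eps g(s_0+\eps)\to0$ for each $s_0\in i\R$. By \eqref{eq:local},
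\[
|g''(s)|\le K|s-s_0|^{-3}\big|\log|s-s_0|\big|^{-1}
\]
near $s_0$. A finite covering, \eqref{eq:elem} and \eqref{eq:brom} give $|\mathsf g(t)|\le K/\log(2+t)$. The same argument applies to $\varphi_T$. We conclude by Theorem \ref{th:main}(ii), with a slow profile equivalent to $1/\log(2+t)$.
\end{proof}

In the following examples $z\ne0$, and $\omega$ is uniformly distributed on the stated interval.

\begin{example}\label{ex:1}
Let $n=m=1$, $A(\omega)=\omega$ on $[0,1]$, and $B=C=1$. Then
\[
G(s)=\log(1+1/s),\qquad w_\eps=\frac{(G(\eps),G(\eps)^2)}{1+G(\eps)^2}\,z .
\]
So $\bar w=(0,z)$ and $r(t)\asymp1/\log t$. By Theorem \ref{th:main}(iii), this rate cannot be improved. Since $1/\omega\notin L^2$, the only feasible pair in \eqref{eq:static} is $(0,0)$. The stationary problem thus predicts the observation $0$, while the optimal observation approaches $z$.

If instead $A(\omega)=\omega^{1/(1-q)}$ with $q\in(0,1)$ rational, then $G(\eps)\asymp\eps^{-q}$. The optimal rate is then $t^{-q}$.
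\end{example}

\begin{example}\label{ex:2}
Let $n=m=2$, $A(\omega)=\left(\begin{smallmatrix}0&-\omega\\ \omega&0\end{smallmatrix}\right)$ on $[-1,1]$, and $B=C=I$. No member of this family is damped. We have $G(s)=\arctan(1/s)\,I$, so
\[
\bar u=\frac{2\pi}{4+\pi^2}\,z,\qquad\bar y=\frac{\pi^2}{4+\pi^2}\,z,\qquad r(t)\asymp\frac1t .
\]
The turnpike property holds for all data in $H$. Since $\E[e^{-tA}]=t^{-1}\sin t\,I$, it holds with profile $K/(1+t)$ for deterministic data. The equation $\cA x=\cB\bar u$ has no solution in $H$.
\end{example}

\begin{example}\label{ex:3}
Let $n=m=1$, and on $[0,1]$ take $A(\omega)=e^{-1/\omega}$, $B(\omega)=A'(\omega)\cos(1/\omega)$ and $C=1$. These functions are $C^\infty$, and $A>0$ almost surely. The substitution $\lambda=A(\omega)$ gives
\[
G(s)=\int_0^{1/e}\frac{\cos\log\lambda}{s+\lambda}\,d\lambda,
\]
and hence
\[
-\eps G'(\eps)=\Re\Big[\eps^i\int_0^{1/(e\eps)}\frac{\tau^i\,d\tau}{(1+\tau)^2}\Big]=\frac\pi{\sinh\pi}\cos\log\eps+O(\eps).
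\]
So $G(\eps)=c-\frac\pi{\sinh\pi}\sin\log\eps+o(1)$ for some constant $c$, and $w_\eps$ has no limit. By Lemma \ref{lem:nec}(b), the problem at rest does not have the turnpike property at any point.
\end{example}

\section{Open problems and further commentaries}\label{sec:6}

$\bullet$ The hypotheses of \cite{HLZ} are printed with feedback terms $K_C\E[K_CCx]$ and $K_B\E[K_BB^*\varphi]$. The proofs there bound these terms by $|\E[Cx]|$ and $|\E[B^*\varphi]|$. This is valid when the inner gains are deterministic, and we have read the hypotheses in that way. They then imply the hypotheses of Theorem \ref{th:exp}(b).

With random inner gains, \eqref{eq:exp} can fail. Take two equally likely parameters, $A=\operatorname{diag}(-1,2)$ and $B=C=\operatorname{diag}(1,0)$. Let $K_B=K_C$ take the values $2I$ and $2\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. On a vector with values $(a_1,b_1)$ and $(a_2,b_2)$, both quadratic forms equal
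\[
\tfrac12(a_1^2+a_2^2)+a_1b_2+a_2b_1+b_1^2+b_2^2,
\]
which is positive definite. Yet along any solution $a_1-a_2$ is a fixed multiple of $e^t$, whatever the control.

\medbreak
$\bullet$ It is asked in \cite[Section 6]{HLZ} whether the turnpike property holds under the condition $(Ax+K_CCx,\E[x])_H\ge\alpha|\E[x]|^2$ and its dual. For the pointwise property, and in particular the exponential one, the answer is negative. Take $n=m=1$, $A(\omega)=-\omega$ on $[1,2]$ and $B=C=1$. Both conditions hold with the gain $1+\omega$. But $G(s)=\log\frac{s-1}{s-2}$ has no meromorphic continuation to $\C_+$, so Lemma \ref{lem:nec}(c) applies.

\medbreak
$\bullet$ In Examples \ref{ex:1} and \ref{ex:2} the state has no turnpike in $H$. Indeed, if $x^*$ were one, averaging \eqref{eq:state} in time would give $\cA x^*=\cB\bar u$ and $\cC x^*=\bar y$. This is impossible in both examples.

Individual stable members do have a turnpike. Suppose that \eqref{eq:tp} holds at $\bar w$ with a slow profile $\rho$, and that the spectrum of $A(\omega)$ lies in $\C_+$. Duhamel's formula and the inequality $\rho(\tau)\le(1+t-\tau)\rho(t)$ for $\tau\le t$ give
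\[
|x^T(t,\omega)-A(\omega)^{-1}B(\omega)\bar u|\le K_\omega\big(\rho(t)+\rho(T-t)\big).
\]

\medbreak
$\bullet$ We have not proved that $r$ is optimal when $q=1$, and in the setting of Theorem \ref{th:exp} it is not. Faster rates should depend on the singularities of $G$ along the whole imaginary axis. It would be interesting to classify them. We also leave open the case of unbounded coefficients, such as Gaussian frequencies, and the characterization of the turnpike property for a fixed triple $(A,B,C)$ whose unstable eigenvalues move with the parameter.

\begin{thebibliography}{99}

\bibitem{CM} R. Cluckers and D. J. Miller, Stability under integration of sums of products of real globally subanalytic functions and their logarithms, \emph{Duke Math. J.} 156 (2011); arXiv:0911.4373.

\bibitem{CM2} R. Cluckers and D. J. Miller, Bounding the decay of oscillatory integrals with a constructible amplitude function and a globally subanalytic phase function, arXiv:1304.6102.

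\bibitem{CLR} G. Comte, J.-M. Lion and J.-P. Rolin, Nature log-analytique du volume des sous-analytiques, \emph{Illinois J. Math.} 44 (2000).

\bibitem{D} S. Dembner, Complex curves in o-minimal geometry, arXiv:2607.08052.

\bibitem{vdD86} L. van den Dries, A generalization of the Tarski--Seidenberg theorem, and some nondefinability results, \emph{Bull. Amer. Math. Soc.} 15 (1986).

\bibitem{vdD} L. van den Dries, \emph{Tame Topology and O-minimal Structures}, Cambridge University Press, 1998.

\bibitem{DMM} L. van den Dries, A. Macintyre and D. Marker, The elementary theory of restricted analytic fields with exponentiation, \emph{Ann. of Math.} 140 (1994).

\bibitem{DM} L. van den Dries and C. Miller, Geometric categories and o-minimal structures, \emph{Duke Math. J.} 84 (1996).

\bibitem{GSS} L. Gr\"une, M. Schaller and A. Schiela, Exponential sensitivity and turnpike analysis for linear quadratic optimal control of general evolution equations, \emph{J. Differential Equations} 268 (2020).

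\bibitem{GuL} M. Gugat and M. Lazar, Turnpike properties for partially uncontrollable systems, \emph{Automatica} 149 (2023).

\bibitem{GL} R. Guglielmi and Z. Li, Necessary conditions for turnpike property for generalized linear-quadratic problems, arXiv:2403.08958.

\bibitem{HZ} Z.-J. Han and E. Zuazua, Slow decay and turnpike for infinite-horizon hyperbolic LQ problems, arXiv:2108.10240.

\bibitem{HLZ} M. Hern\'andez, M. Lazar and S. Zamorano, Averaged observations and turnpike phenomenon for parameter-dependent systems, arXiv:2404.17455.

\bibitem{HLeZ} M. Hern\'andez, R. Lecaros and S. Zamorano, Averaged turnpike property for differential equations with random constant coefficients, \emph{Math. Control Relat. Fields} 13 (2023).

\bibitem{PS} D. Pighin and N. Sakamoto, The turnpike with lack of observability, arXiv:2007.14081.

\bibitem{PZ} A. Porretta and E. Zuazua, Long time versus steady state optimal control, \emph{SIAM J. Control Optim.} 51 (2013).

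\bibitem{S} J. Sj\"ostrand, Wiener type algebras of pseudodifferential operators, \emph{S\'eminaire \'Equations aux D\'eriv\'ees Partielles} 1994--1995, Exp. IV, \'Ecole Polytechnique.

\bibitem{TZZ} E. Tr\'elat, C. Zhang and E. Zuazua, Steady-state and periodic exponential turnpike property for optimal control problems in Hilbert spaces, \emph{SIAM J. Control Optim.} 56 (2018).

\bibitem{V} M. Vidyasagar, \emph{Control System Synthesis: A Factorization Approach}, MIT Press, 1985.

\bibitem{ZT} A. Zuyev and E. Tr\'elat, Polynomial turnpike property for a class of infinite-dimensional oscillating systems, arXiv:2603.02067.

\end{thebibliography}

\end{document}
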